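# When Is the Majorization Bound on Joint Entropy Attained (exactly)? The Case of Memoryless Sources with Algebraic Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every coupling of two probability distributions $\mathbf p$ and $\mathbf q$ has entropy at least $H(\mathbf p\wedge\mathbf q)$, where $\wedge$ is the meet in the majorization lattice. Cicalese, Gargano and Vaccaro showed that this bound can always be approached within one bit. We ask when long blocks of two memoryless sources attain it exactly. This amounts to finding the largest rate $m/n$ at which $\mathbf q^{\otimes m}$ is an aggregation of $\mathbf p^{\otimes n}$.

We give a single-letter formula for this rate, for every finite $\mathbf p$ whose components are algebraic numbers and every finite $\mathbf q$. The rate is zero unless $\mathbf q$ satisfies explicit compatibility conditions. When it does, the rate is the smaller of two quantities. The first is an infimum of ratios of Rényi-like entropies, built from the Galois conjugates and the non-archimedean absolute values of the probabilities. The second comes from finitely many linear programs that involve only congruences.

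## I. Introduction and Motivations

Finding a joint distribution of least entropy with given marginals $\mathbf p$ and $\mathbf q$ is an NP-hard problem [4], with applications to causal inference, order reduction and random number generation [1], [3]. The authors of [1] proved that every such joint distribution (or *coupling*) $\mathbf M$ satisfies
$$H(\mathbf M)\ge H(\mathbf p\wedge\mathbf q),\tag{1}$$
and constructed one that exceeds the bound by at most one bit. The distance from the optimum achievable in polynomial time was later reduced to about $0.53$ bits [2], and then to any fixed $\varepsilon>0$ [3].

In this paper we ask when (1) can hold with equality. This happens exactly when one marginal is an *aggregation* of the other (Lemma 1). For a single pair, deciding this is a partition problem. For long blocks $\mathbf p^{\otimes n}$ and $\mathbf q^{\otimes m}$ there is a threshold $\rho(\mathbf p,\mathbf q)$ for the ratio $m/n$. It is the number of symbols of $\mathbf q$ that a fixed-length code can generate, with no error at all, per symbol of $\mathbf p$.

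The closest earlier result is due to Jensen [5]. Proving a conjecture of Fritz [6], he showed that the largest rate at which $\mathbf q^{\otimes m}$ *majorizes* $\mathbf p^{\otimes n}$ is
$$\min_{\alpha\in[0,\infty]}H_\alpha(\mathbf p)/H_\alpha(\mathbf q),\tag{2}$$
where $H_\alpha$ is the Rényi entropy. Aggregation implies majorization [1], so (2) is an upper bound on $\rho$. However, an aggregation is also a list of polynomial identities. These survive Galois conjugation, can be measured with any absolute value, and can be reduced modulo an ideal. Each operation gives further upper bounds.

Our main result (Theorem 1) is that, when $\mathbf p$ has algebraic components, an explicit list of such bounds determines $\rho$. Sources with transcendental probabilities are not covered. An abstract formula for regularized rates, as an infimum over all additive monotones, is given in [6], but it does not identify the monotones.

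Exact couplings of product distributions are also considered by Yu and Tan [7]. They prove that, if $H(\mathbf p)>H(\mathbf q)$, blocks of equal length have couplings that are deterministic up to an exponentially small error. They conjecture that the error can be zero only if it is zero for single letters [7, Conjecture III.2]. Example 1 in the Appendix shows that this is not so.

Another related problem is the simulation of fair dice by a bounded number of biased coin flips [8], [9]. The authors of [8] show that a single coin suffices for any given die if its bias may be irrational. This is one reason to go beyond rational probabilities. The description of events by polynomials with nonnegative integer coefficients, which we use throughout, is standard for such questions [10]. Finally, when several conjugates of $\mathbf p$ are probability vectors, our bounds include their multivariate Rényi divergences, which are known from the comparison of statistical experiments in large samples [11], [12].

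## II. Mathematical Preliminaries

Logarithms are in base 2. The distributions $\mathbf p=(p_1,\dots,p_d)$ and $\mathbf q=(q_1,\dots,q_{d'})$ have positive components, and $d,d'\ge2$. For a word $w$ we write $p_w$ for the product of the probabilities of its letters.

**Definition 1.** We write $\mathbf p\to\mathbf q$, and call $\mathbf q$ an *aggregation* of $\mathbf p$, if the components of $\mathbf p$ can be partitioned into classes with sums $q_1,\dots,q_{d'}$. Let $m(n)$ be the largest $m\ge0$ with $\mathbf p^{\otimes n}\to\mathbf q^{\otimes m}$, and set $\rho(\mathbf p,\mathbf q)=\lim_n m(n)/n$.

The limit exists because $m(n)$ is superadditive and at most $n\log d$.

**Lemma 1.** *Some coupling attains equality in (1) if and only if $\mathbf p\to\mathbf q$ or $\mathbf q\to\mathbf p$.*

*Proof.* If $\mathbf p\to\mathbf q$, then $\mathbf p\wedge\mathbf q=\mathbf p$, and the partition defines a coupling of entropy $H(\mathbf p)$. Conversely, say $d\ge d'$. Every coupling is majorized by $\mathbf p\wedge\mathbf q$ [1]. By strict Schur-concavity, equality in (1) forces $\mathbf M$ to have the same nonzero entries as $\mathbf p\wedge\mathbf q$, hence at most $d$ of them. So each row has exactly one, and $\mathbf p\to\mathbf q$. ∎

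From now on *the components of $\mathbf p$ are algebraic*. We use basic facts on number fields [13] and on types [14].

Let $K=\mathbb Q(p_1,\dots,p_d)$ and $R=\mathbb Z[p_1,\dots,p_d]$, and let $\mathcal O$ be the ring of integers of $K$. Let $\Sigma$ be the set of embeddings $\sigma:K\to\mathbb C$, and put $|x|_\sigma=|\sigma x|$. Let $T$ be the set of $\tau\in\Sigma$ for which all the $\tau p_i$ are positive reals. It contains the identity. Since $\sum_i\sigma p_i=1$, the number $Z_\sigma=\sum_i|\sigma p_i|$ equals $1$ for $\sigma\in T$ and exceeds $1$ otherwise.

By a *place* $v$ we mean the non-archimedean absolute value $|\cdot|_v$ of a nonzero prime ideal of $\mathcal O$. Let $S$ be the finite set of places at which some $|p_i|_v\ne1$. We have $\|\mathbf p\|_v:=\max_i|p_i|_v\ge1$, and we call $v$ a *pole* if the inequality is strict. The index $i$ *dominates* $v$ if $|p_i|_v>|p_l|_v$ for all $l\ne i$.

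Let $\Lambda_j$ be the $\mathbb Z$-span of the $p_w$ with $w$ of length $j$. As $\sum_ip_i=1$, these groups increase with $j$, and their union is $R$. Fix positive integers $k_0,g_0$ with $g_0\mathcal O\subseteq\Lambda_{k_0}$.

Let $J_i$ be the ideal of $R$ generated by the $p_l$ with $l\neq i$. It contains a nonzero algebraic number, and therefore a nonzero integer. Also $p_i\equiv1$ modulo $J_i$. Hence $R/J_i\cong\mathbb Z/g_i\mathbb Z$ for some $g_i\ge1$. We call $i$ *singular* if $g_i>1$.

**Fact 1.** *The ring $\tilde R=R\mathcal O$ is integral over $R$, satisfies $g_0\tilde R\subseteq R$, and consists of the $x\in K$ with $|x|_v\le1$ at every non-pole. An index $i$ is singular if and only if it dominates some place $v$. At such a place $|p_i|_v=1$, and $|x|_v<1$ on $J_i$.*

*Proof.* The fractional ideal $\Lambda_j\mathcal O$ is $\{x:|x|_v\le\|\mathbf p\|_v^j\text{ for all }v\}$. This gives the description of $\tilde R$, whose other two properties are immediate. If $i$ dominates $v$, then $|p_i|_v=|1|_v=1$, so $|x|_v<1$ on $J_i$. Conversely, a maximal ideal of $R$ containing $J_i$ lies under a maximal ideal of $\tilde R$, and $i$ dominates the corresponding place. ∎

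**Definition 2.** The distribution $\mathbf q$ is *compatible* with $\mathbf p$ if:

1. every $q_j$ lies in $R$;
2. $\tau q_j>0$ for all $j$ and all $\tau\in T$;
3. for each singular $i$ there is an index $j(i)$ such that $q_j\in J_i$ for all $j\ne j(i)$.

In the next two definitions $\mathbf q$ is compatible with $\mathbf p$.

**Definition 3.** Let $\alpha\ge0$, let $\beta_\tau\ge0$ for $\tau\in T$, and put $|\beta|=\sum_\tau\beta_\tau$. A *test function* is a function on $\{x\in K:\tau x>0\text{ for all }\tau\in T\}$ of one of the following kinds:

- (a) $f(x)=|x|_v^{\alpha}\prod_\tau(\tau x)^{-\beta_\tau}$, where $v$ is a place;
- (b) $f(x)=|x|_\sigma^{\alpha}\prod_\tau(\tau x)^{-\beta_\tau}$, where $\sigma\in\Sigma$ and $\alpha\le1+|\beta|$;
- (c) $f(x)=\prod_\tau(\tau x)^{\beta_\tau}$, where $|\beta|\ge1$.

We set
$$E_f(\mathbf p)=\Bigl|\log\sum_if(p_i)\Bigr|,\qquad \rho^*=\rho^*(\mathbf p,\mathbf q)=\inf_{f:\,E_f(\mathbf q)>0}\frac{E_f(\mathbf p)}{E_f(\mathbf q)}.$$

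Only the places in $S$ matter, since at any other place the choice $\alpha=0$ is best.

**Definition 4.** For singular $i$ and $j\ne j(i)$, let $\mathcal K_{ij}$ be the set of integer vectors $(c_l)_{l\ne i}$ with $0\le c_l<g_i$ and $\sum_lc_lp_l\equiv q_j\pmod{J_i^2}$. It is nonempty, because the $p_l$ generate $J_i/J_i^2$ over $\mathbb Z/g_i\mathbb Z$. Define $\rho_i\in(0,\infty]$ by the linear program
$$\frac1{\rho_i}=\min\Bigl\{\max_{l\ne i}\sum_{j\ne j(i)}c^{\,j}_l\ :\ c^{\,j}\in\operatorname{conv}\mathcal K_{ij}\Bigr\}.$$
For non-singular $i$ put $\rho_i=\infty$.

**Lemma 2.** *If $\mathbf p^{\otimes n}\to\mathbf q^{\otimes m}$ with $m\ge1$, then $\mathbf q$ is compatible with $\mathbf p$ and $m/n\le\min\{\rho^*,\rho_1,\dots,\rho_d\}$.*

*Proof.* We have $\mathbf p^{\otimes n}\to\mathbf q$, so each $q_j$ is a nonempty sum of numbers $p_w$. All of these except $p_i^n$ lie in $J_i$. This gives compatibility.

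Test functions are multiplicative. A weighted geometric mean $G$ of the $\tau x$ is superadditive, by Hölder's inequality, so kind (c) is superadditive. Kind (a), and kind (b) with $\alpha\le1$, are subadditive: they are products of a subadditive function and a factor that does not increase under addition. Kind (b) with $\alpha>1$ equals $|x|_\sigma^\alpha G^{1-\alpha}$ times a nonpositive power of $G$. It is subadditive because $s^\alpha t^{1-\alpha}$ is convex, homogeneous of degree one, increasing in $s$ and decreasing in $t$.

Thus $\sum_if(p_i)\ge1$ for kinds (a) and (b), and $\sum_if(p_i)\le1$ for kind (c). In each case $E_f$ is additive under products and cannot increase under aggregation. Hence $m/n\le\rho^*$.

Now let $i$ be singular. The word $i\cdots i$ must go to the class of $j(i)\cdots j(i)$, the only class whose sum is outside $J_i$. For $j\neq j(i)$, consider one of the $m$ target words with one letter $j$ and all other letters $j(i)$. Its probability is $q_j$ modulo $J_i^2$. Let $c_l$ be the number of words in its class with one letter $l$ and all other letters $i$. Then $\sum_lc_lp_l\equiv q_j\pmod{J_i^2}$, so $c$, reduced modulo $g_i$, lies in $\mathcal K_{ij}$. For each $l$ only $n$ such source words exist. Averaging over the $m$ target words gives $m/\rho_i\le n$. ∎

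## III. Determining $\rho(\mathbf p,\mathbf q)$

In this section we show that Lemma 2 lists all the obstructions.

**Theorem 1.** *Let $\mathbf p$ have algebraic components. If $\mathbf q$ is not compatible with $\mathbf p$, then $\rho(\mathbf p,\mathbf q)=0$. Otherwise*
$$\rho(\mathbf p,\mathbf q)=\min\{\rho^*,\rho_1,\dots,\rho_d\}.$$

Together with Lemma 1, this answers our question except at the thresholds themselves.

**Corollary 1.** *Let $\mathbf p$ and $\mathbf q$ have algebraic components, let $\rho$ be as in Theorem 1, and let $m_n/n\to r\in(0,\infty)$. If $r<\rho(\mathbf p,\mathbf q)$ or $1/r<\rho(\mathbf q,\mathbf p)$, then for all large $n$ some coupling of $\mathbf p^{\otimes n}$ and $\mathbf q^{\otimes m_n}$ attains (1). If $r>\rho(\mathbf p,\mathbf q)$ and $1/r>\rho(\mathbf q,\mathbf p)$, then for all large $n$ none does.*

The proof of Theorem 1 needs some notation and five technical lemmas, which are proved in Subsection III-C. Fix a compatible $\mathbf q$ and a number $r$ with $0<r<\min\{\rho^*,\rho_1,\dots,\rho_d\}$. If there is no such $r$, Lemma 2 already gives the theorem. Put $m=\lfloor rn\rfloor$.

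Let $P$ and $Q$ range over probability vectors of lengths $d$ and $d'$, zeros allowed. We write $\mathbf e_i$ for the unit vectors, and we measure distances in the maximum norm. For a type $P$ of length $n$, let $N_P$ be the size of its class, $p^P$ the probability of one of its words, and $X^P=\prod_iX_i^{nP_i}$. A *form* is a homogeneous polynomial in $X_1,\dots,X_d$. Two types are *adjacent* if they differ by $(\mathbf e_i-\mathbf e_l)/n$.

For a place or embedding $v$, put
$$\ell_v(P)=\sum_iP_i\log|p_i|_v,\qquad \ell'_v(Q)=r\sum_jQ_j\log|q_j|_v.$$
Let $\mathcal Y$ be the compact convex set of pairs $y=(Q,\nu)$ with $0\le\nu\le rH(Q)$. Such a pair stands for $2^{n\nu}$ target words of type $Q$. Define
$$\mu(P,y)=\min\Bigl\{H(P)-\nu,\ \min_{\tau\in T}\bigl(\ell'_\tau(Q)-\ell_\tau(P)\bigr)\Bigr\}.$$
Roughly, each of these target words can receive $2^{n\mu}$ source words of type $P$. For $\sigma\in\Sigma$ define
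$$W_\sigma(P)=H(P)+\ell_\sigma(P),\qquad W_\sigma(y)=\nu+\ell'_\sigma(Q),\qquad \kappa_\sigma(P,y)=\nu+\mu(P,y)+\ell_\sigma(P).$$
Directly from the definitions,
$$\kappa_\sigma(P,y)\le W_\sigma(P)\quad(\sigma\in\Sigma),\qquad\kappa_\tau(P,y)\le W_\tau(y)\quad(\tau\in T).\tag{3}$$

**Lemma 3.** *(i) For each $i$ there is $Q^i$ with $\ell_\tau(\mathbf e_i)<\ell'_\tau(Q^i)$ for all $\tau\in T$. For singular $i$ we may take $Q^i=\mathbf e_{j(i)}$, and we do so.*

*Moreover, for every $\delta>0$ there is $\eta_0>0$ with the following properties.*

*(ii) For each $P$ there is $y$ with $\mu(P,y)=H(P)-\nu\ge\min\{H(P),\eta_0\}$.*

*(iii) For each $y$ and $\sigma\in\Sigma$ there is $P$ with $\mu(P,y)\ge\eta_0$ and $\kappa_\sigma(P,y)\ge W_\sigma(y)$.*

*(iv) For each $y$ and $v\in S$ there is $P$ with $\mu(P,y)\ge\eta_0$ and $\ell_v(P)\ge\ell'_v(Q)$, unless some $i$ dominates $v$ and $Q_{j(i)}>1-\delta$.*

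**Lemma 4.** *There are $\lambda<1$ and $C_1>0$ such that the following holds for all small $\zeta>0$ and all large $n$, with $L=\lfloor\zeta n\rfloor$. Let $i$ be singular. To each target word $b$ of length $m$ having between $1$ and $L$ letters other than $j(i)$, one can assign a form $F^i_b$ of degree $n$ with nonnegative integer coefficients, so that:*

*(i) only monomials $X^P$ with $nP_i>n-L$ occur, and the coefficient of $X^P$ in $\sum_bF^i_b$ is at most $\lambda N_P$;*

*(ii) $F^i_b(\mathbf p)\equiv q_b\pmod{J_i^L}$;*

*(iii) $|F^i_b(\mathbf p)/p^P|_\sigma\le2^{C_1\zeta n}$ whenever $nP_i=n-L$ and $\sigma\in\Sigma$.*

Let $V$ be the real vector space of the $u\in\mathbb C^\Sigma$ with $u^{\bar\sigma}=\overline{u^\sigma}$.

**Lemma 5.** *There is $c>0$ such that, for all large $k$, there is a linear map $u\mapsto s_u$ from $V$ to the real functions on words of length $k$, with $s_{(1,\dots,1)}\equiv1$ and*
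$$\sum_ws_u(w)\,\sigma p_w=u^\sigma\quad(\sigma\in\Sigma),\qquad s_u(w)\ge\min_{\tau\in T}u^\tau-2^{-ck}\max_{\sigma\in\Sigma}|u^\sigma|.$$

**Lemma 6.** *For each $C\ge1$ there is $k_1$ with the following property. Let $x\in R$, and let $\mathcal A$ be a nonempty set of types of length $n$ such that $|x|_v\le C\max_{P\in\mathcal A}|p^P|_v$ at every place. Then for each $k\ge k_1$ there is an integer form of degree $n+k$ with value $x$ at $\mathbf p$, each of whose monomials is divisible by some $X^{P'}$ with $P'$ within $k_1/n$ of $\mathcal A$.*

**Lemma 7.** *There is $\Gamma$, depending only on $\mathbf p$, with the following property. Let $k\ge\Gamma$. Let $\mathcal F_b$ be finitely many nonempty sets of types of length $n$, each connected under adjacency, which together contain all types. Let $\mathcal S_b$ be the set of monomials of degree $n+k$ divisible by some $X^P$ with $P\in\mathcal F_b$. Let $G_b$ be real forms and $D_b$ integer forms, both supported on $\mathcal S_b$. Assume that:*

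- *$G_b(\sigma\mathbf p)=D_b(\sigma\mathbf p)$ for all $\sigma\in\Sigma$;*
- *$\sum_bG_b$ has nonnegative integer coefficients;*
- *the coefficients of $G_b$ are at least $\Gamma$ on $\mathcal S_b\cap\mathcal S_{b'}$, for all $b'\ne b$.*

*Then there are forms $G'_b$ with nonnegative integer coefficients such that $\sum_bG'_b=\sum_bG_b$ and $G'_b(\mathbf p)=D_b(\mathbf p)$.*

### A. An informal description of the construction

To prove $\mathbf p^{\otimes(n+k)}\to\mathbf q^{\otimes m}$, we must write $(X_1+\dots+X_d)^{n+k}$ as a sum of forms with nonnegative integer coefficients. There is one form for each target word $b$, and its value at $\mathbf p$ must be $q_b$.

Almost constant source words are scarce. We first hand out those needed for congruences, and this uses $r<\rho_i$. Next we solve one transportation problem for each embedding $\sigma$, all on the same graph, and this uses $r<\rho^*$. A short block of $k$ extra letters merges these solutions into a single one with positive real coefficients. Finally we round the coefficients, moving only along polynomial relations satisfied by $\mathbf p$.

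### B. The proof of Theorem 1

*Step 0: constants.* Choose $\zeta\in(0,1/8)$ so small that Lemma 4 applies, that $\log(1/\zeta)\ge C_1+4$, and that for all $i$ and $\tau$
$$\ell'_\tau(Q)-\ell_\tau(P)\ge H(P)+\zeta\quad\text{whenever }P_i\ge1-2\zeta\text{ and }\|Q-Q^i\|\le\zeta.\tag{4}$$
This is possible by Lemma 3(i). For such $P$ and $Q$ we have $\mu=H(P)-\nu$.

Choose $0<\delta\le\min\{\zeta,\zeta/(2r)\}$ such that $rH(Q)\le\zeta$ whenever $\max_jQ_j>1-\delta$. Take $\eta_0$ from Lemma 3 and put $\eta=\frac12\min\{\zeta,\eta_0\}$. Let $\varepsilon\in(0,\eta/7)$ be sufficiently small, and put $k=\lceil6\varepsilon n/c\rceil$. Finally let $n\to\infty$. All $o(\cdot)$ terms below are uniform.

*Step 1: the graph.* The *rows* are the types $P$ of length $n$. Cut each type class of target words into groups of sizes $1,2,4,\dots$, the last one possibly smaller. These groups are the *columns*. A column $B$ with $N_B$ words of type $Q$ is identified with $y_B=(Q,\frac1n\log N_B)\in\mathcal Y$. There are polynomially many rows and columns, and every point of $\mathcal Y$ is within $o(1)$ of a column.

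For each $i$, let $\{b_i\}$ be a one-word column whose type is nearest to $Q^i$. Call $\{P:P_i\ge1-\zeta\}$ the $i$th *corner*. Let $\mathcal C_B$ be the convex set $\{P:\mu(P,y_B)\ge\eta\}$, enlarged by the $i$th corner for each $i$ with $B=\{b_i\}$. It is nonempty by Lemma 3(iii). It is connected, since by (4) each added corner contains a point with $\mu=H(P)\ge\zeta$.

Let $\mathcal F_B$ be the set of types at distance less than $1/n$ from $\mathcal C_B$, and join $B$ to these rows by edges. The types at distance less than $1/n$ from a single point form a nonempty set that is connected under adjacency. Each of them stays in that set when the point moves slightly. Hence $\mathcal F_B$ is connected. Outside the corners $H(P)\ge\zeta$, so by Lemma 3(ii) every row lies on an edge.

*Step 2: congruences.* Say that a target word $b$ is *close to $i$* if $i$ is singular, $b\neq b_i$, and the type of $b$ has $Q_{j(i)}>1-\delta$. Lemma 4 applies to these words, and there are at most $2^{\zeta n+o(n)}$ of them. If $b\in B$ is close to $i$ and $nP_i=n-L$, then
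$$H(P)\ge(C_1+3)\zeta,\qquad\mu(P,y_B)\ge(C_1+2)\zeta.\tag{5}$$

Let $F_b$ be the sum of the $F^i_b$ over the $i$ to which $b$ is close, and put $x_b=q_b-F_b(\mathbf p)\in R$. Let $N^\circ_P$ be $N_P$ minus the coefficient of $X^P$ in $\sum_bF_b$. Different indices $i$ use disjoint sets of monomials, so $N_P^\circ\ge(1-\lambda)N_P$.

Fix types $P^i$ with $nP^i_i=n-L$. Put $\xi_{Pb}=F^i_b(\mathbf p)/p^{P}$ if $P=P^i$ and $b$ is close to $i$, and $\xi_{Pb}=0$ otherwise. Define the *$\sigma$-demand* of a row $P$ and of a column $B$, respectively, as
$$\sigma\Bigl(\bigl(N^\circ_P+\textstyle\sum_b\xi_{Pb}\bigr)p^P\Bigr)\qquad\text{and}\qquad N_B\,\sigma q_b\quad(b\in B).$$
The row demands sum to $1$, and so do the column demands. By (5) and Lemma 4(iii), the conjugates of $\sum_b\xi_{Pb}$ are negligible compared with $N_P$. So the demand of each node $\omega$ has modulus $2^{nW_\sigma(\omega)+o(n)}$, and it is positive when $\sigma\in T$.

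*Step 3: transportation.* We construct numbers $\Phi^\sigma_{PB}$ on the edges whose sum at each node is its $\sigma$-demand, such that $\Phi^{\bar\sigma}=\overline{\Phi^\sigma}$ and
$$|\Phi^\sigma_{PB}|\le2^{n(\kappa_\sigma(P,y_B)+2\varepsilon)}\quad(\sigma\in\Sigma),\qquad\Phi^\tau_{PB}\ge2^{n(\kappa_\tau(P,y_B)-\varepsilon)}\quad(\tau\in T).\tag{6}$$

*The case $\sigma\notin T$.* Let $\hat P$ be a row maximizing $W_\sigma$. We claim that each node $\omega$ is joined to $\hat P$ by a path whose edges have $\kappa_\sigma\ge W_\sigma(\omega)-o(1)$.

Two adjacent rows $P,P'$ have a common neighbour with $\kappa_\sigma\ge W_\sigma(P)-o(1)$ on both edges. Indeed, we can take $\{b_i\}$ if both lie in the $i$th corner, and use Lemma 3(ii) otherwise. Since $W_\sigma$ is concave, following the segment from $P$ to $\hat P$ proves the claim for rows. For a column, Lemma 3(iii) gives a first edge. By (3) it leads to a row with $W_\sigma\ge W_\sigma(\omega)-o(1)$, so the claim follows.

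For each $\omega\ne\hat P$, place its demand with alternating signs along its path, and add up the results. This meets every demand except possibly that of $\hat P$. That one is met too, because the row and column totals agree. There are polynomially many paths, so (6) holds. We use the same paths for $\sigma$ and $\bar\sigma$.

*The case $\tau\in T$.* In terms of relative entropy,
$$W_\tau(P)=-D(P\|\tau\mathbf p),\qquad W_\tau(y)=-rD(Q\|\tau\mathbf q)-(rH(Q)-\nu).$$
These functions are concave and nonpositive. They vanish only at $P_0=\tau\mathbf p$ and $y_0=(\tau\mathbf q,rH(\tau\mathbf q))$.

Let $\omega$ be a point of $\mathcal Y$, or a vector $P$ outside the corners. By Lemma 3(ii), (iii) and (3), there is a *partner* $\omega'$ on the other side with
$$\mu\ge2\eta,\qquad\kappa_\tau=W_\tau(\omega)\le W_\tau(\omega').$$
In particular the partner of $y_0$ is $P_0$. By continuity, we can choose $\gamma\in(0,\zeta)$, independent of $n$, with two properties:

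- Every pair $(P,y)$ with $W_\tau(P),W_\tau(y)\ge-\gamma$ has $\mu\ge\eta$ and $\kappa_\tau\ge-\varepsilon$.
- Moving either argument a fraction $\gamma$ of the way towards $P_0$ or $y_0$ changes $\mu$ and $\kappa_\tau$ by less than $\varepsilon/2$.

Call a node *light* if $W_\tau<-\gamma$, and *heavy* otherwise. We give each light node $\omega$ a *parent*. For a row in the $i$th corner, the parent is $\{b_i\}$. For any other light node, move its partner as above and take the nearest node. By (4) in the first case, and by concavity in the second, $\omega$ is joined to its parent by an edge, and
$$\kappa_\tau\ge W_\tau(\omega)-\varepsilon,\qquad W_\tau(\text{parent})\ge W_\tau(\omega)+\gamma^2/2.\tag{7}$$

First put $2^{n(\kappa_\tau-\varepsilon)}$ on every edge. By (3), this uses a fraction $o(1)$ of each demand. Then take the light nodes in increasing order of $W_\tau$, and add the unmet demand of each to the edge to its parent. By (7), a node is treated after its children, and together they use a fraction $o(1)$ of its demand. So all the amounts added are positive.

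Now only heavy nodes have unmet demands. These are positive, with the same total on both sides. Every heavy row is joined to every heavy column. We add to each such edge the product of the two unmet demands, divided by that total. This amount is at most $1\le2^{n(\kappa_\tau+\varepsilon)}$. All demands are now met, and (6) holds.

*Step 4: real forms.* For $b\in B$ write $\mathcal F_b=\mathcal F_B$. For $P\in\mathcal F_b$ define $u_{Pb}\in V$ by
$$u^\sigma_{Pb}=\frac{\Phi^\sigma_{PB}}{N_B\,\sigma p^P}-\sigma\xi_{Pb}.$$
By (5), $\xi_{Pb}$ vanishes off the edges. Therefore
$$\sum_Pu^\sigma_{Pb}\,\sigma p^P=\sigma x_b,\qquad\sum_bu^\sigma_{Pb}=N^\circ_P.$$
Write $\mu=\mu(P,y_B)$. From (5), (6) and Lemma 4(iii) we get $u^\tau_{Pb}\ge2^{n(\mu-2\varepsilon)}$ and $|u^\sigma_{Pb}|\le2^{n(\mu+3\varepsilon)}$. Lemma 5 then gives $s_{u_{Pb}}(w)\ge2^{n(\mu-3\varepsilon)}$ for all $w$. Put
$$G_b=\sum_{P\in\mathcal F_b}X^P\sum_ws_{u_{Pb}}(w)\,X_{w_1}\cdots X_{w_k}.$$
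Then $G_b(\sigma\mathbf p)=\sigma x_b$, and by linearity
$$\sum_bG_b=\Bigl(\sum_PN^\circ_PX^P\Bigr)(X_1+\dots+X_d)^k.\tag{8}$$

Consider a monomial of degree $n+k$ divisible by $X^P$ and by $X^{P'}$, where $P\in\mathcal F_b$, $P'\in\mathcal F_{b'}$ and $b\ne b'$. We claim that $\mu(P,y_B)\ge\eta/2$. Otherwise $b=b_i$ for some $i$, the type $P$ is within $1/n$ of the $i$th corner, and $H(P)=\mu<\eta/2$. Since $\|P-P'\|\le k/n$ and $\varepsilon$ is small, $H(P')<2\eta/3$. But $\mu(P',\cdot)\le H(P')$, so $P'$ also belongs to $\mathcal F_{b'}$ through a corner, necessarily the same one. Thus $b'=b_i=b$, a contradiction.

Hence the coefficient of this monomial in $G_b$ is at least $2^{n(\eta/2-3\varepsilon)}$, which exceeds $\Gamma$ for large $n$.

*Step 5: integer forms.* Call a type $P$ *deep* for $b\in B$ if $\mu(P,y_B)\ge3\eta/2$, or if $b=b_i$ and $P=\mathbf e_i$. For large $n$, the types within $O(1/n)$ of a deep type lie in $\mathcal F_b$. We claim that there is a constant $C$, independent of $n$ and $b$, such that every place $v$ has a deep type $P$ with $|x_b|_v\le C|p^P|_v$.

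When $b$ is close to $i$, let $P^{i,v}$ be the type with $n-L$ letters $i$ and $L$ letters $l$, where $l$ maximizes $|p_l|_v$ over $l\ne i$. It is deep by (5). There are four cases.

- If $v\notin S$, then $|x_b|_v\le1=|p^P|_v$ for all $P$. A deep type exists by Lemma 3(iii).
- If $i$ dominates $v$ and $b=b_i$, take $P=\mathbf e_i$.
- If $i$ dominates $v$ and $b$ is close to $i$, then $x_b\in J_i^L$. This follows from Lemma 4(ii), since any $F_b^{i'}(\mathbf p)$ with $i'\ne i$ lies in $J_i^{n-L}$. Take $P=P^{i,v}$.
- Otherwise Lemma 3(iv) applies. Rounding its vector to a type gives a deep $P$ with $|q_b|_v\le C|p^P|_v$. If $b$ is close to some $i$, then $i$ does not dominate $v$, so $|F^i_b(\mathbf p)|_v\le|p^{P^{i,v}}|_v$. The ultrametric inequality gives the claim.

Lemma 6 now provides integer forms $D_b$, supported on $\mathcal S_b$, with $D_b(\mathbf p)=x_b$. All the hypotheses of Lemma 7 hold, and we obtain forms $G'_b$.

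The forms $G'_b+F_b\cdot(X_1+\dots+X_d)^k$ have nonnegative integer coefficients and values $q_b$. By (8), their sum is $(X_1+\dots+X_d)^{n+k}$. Therefore $\mathbf p^{\otimes(n+k)}\to\mathbf q^{\otimes m}$ for all large $n$, and
$$\rho(\mathbf p,\mathbf q)\ge\frac r{1+6\varepsilon/c}.$$
Let $\varepsilon\to0$, and then let $r$ increase to $\min\{\rho^*,\rho_1,\dots,\rho_d\}$. Lemma 2 gives the opposite inequality and the incompatible case. ∎

### C. The proofs of the technical lemmas

*Proof of Lemma 3.* We use the minimax theorem in the following form. Suppose that every positive combination of finitely many continuous concave functions on a simplex has a nonnegative maximum. Then all the functions are nonnegative at some common point. We also use
$$\max_P\Bigl\{H(P)+\sum_iP_i\log f(p_i)\Bigr\}=\log\sum_if(p_i),$$
and the inequality $E_f(\mathbf p)\ge\rho^*E_f(\mathbf q)$. Put $\theta=r/\rho^*<1$.

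For (ii), fix $P$ and set
$$h_0(Q)=\rho^*H(Q)-H(P),\qquad h_\tau(Q)=\ell'_\tau(Q)/\theta-\ell_\tau(P).$$
A positive combination of the functions $h_\tau$ and $h_\tau+h_0$ is proportional to $h_0+\sum\beta_\tau h_\tau$ with $|\beta|\ge1$. Its maximum is at least $E_f(\mathbf p)-\rho^*E_f(\mathbf q)\geq0$, with $f$ of kind (c). So all these functions are nonnegative at some $Q$.

Now $\ell'_\tau$ is negative and bounded away from $0$, and $rH(Q)+\ell'_\tau(Q)\le0$. Hence there is $\eta_1>0$, independent of $P$, with
$$\ell'_\tau(Q)-\ell_\tau(P)\ge\max\{\eta_1,\ H(P)-rH(Q)\}\qquad(\tau\in T).$$
The choice $\nu=\max\{0,\min\{H(P)-\eta_1,rH(Q)\}\}$ proves (ii) for any $\eta_0\le\eta_1$.

Taking $P=\mathbf e_i$ gives the first part of (i). For singular $i$, take a place $v$ that it dominates and $f(x)=|x|_v^\alpha/\tau x$. Letting $\alpha\to\infty$ gives $\tau p_i\le(\tau q_{j(i)})^{\rho^*}$, which proves the second part.

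For (iii) and (iv), fix $y$ and a place or embedding $v$. Consider the following functions of $P$:
$$h_0=H(P)-\nu/\theta,\qquad h_\tau=\ell'_\tau(Q)/\theta-\ell_\tau(P),\qquad h_*=\ell_v(P)-\ell'_v(Q)/\theta.$$
If $v$ is a place, apply the minimax theorem to $h_0,h_\tau,h_*$. If $v$ is an embedding, apply it to $h_0,\ h_\tau,\ h_0+h_*,\ h_\tau+h_*$. In both cases a positive combination is proportional to $h_0+\sum\beta_\tau h_\tau+\alpha h_*$, with parameters allowed in kind (a) or (b) respectively. Its maximum is at least $E_f(\mathbf p)-\rho^*E_f(\mathbf q)\ge0$.

We obtain a point $P^*$ at which $\mu^*:=\min\{h_0,\min_\tau h_\tau\}\ge0$. At this point $h_*\ge0$ in the first case, and $\mu^*+h_*\ge0$ in the second. For any $P''$ put $P=\theta P^*+(1-\theta)P''$. Since $H$ is concave and $-\ell_\tau(P'')\ge H(P'')$,
$$\mu(P,y)\ge\theta\mu^*+(1-\theta)H(P''),\qquad\ell_v(P)-\ell'_v(Q)=\theta h_*(P^*)+(1-\theta)\ell_v(P'').$$

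For $v=\sigma$, take $P''_i=|\sigma p_i|/Z_\sigma$. Then $H(P'')>0$ and $H(P'')+\ell_\sigma(P'')=\log Z_\sigma\ge0$, which gives (iii).

If $v$ is a place dominated by no index, take $P''$ uniform on two indices that attain $\|\mathbf p\|_v$. Then $H(P'')=1$ and $\ell_v(P'')\ge0$, which gives (iv).

Finally let $i$ dominate $v$, and let $Q_{j(i)}\le1-\delta$. Then $\ell'_v(Q)<0=\ell_v(\mathbf e_i)$. Take $P''=\mathbf e_i$, so that $\ell_\tau(P)<\ell'_\tau(Q)$ and $\ell_v(P)\ge\ell'_v(Q)$. If $P^*\ne\mathbf e_i$, strict concavity gives $H(P)>\nu$. If $P^*=\mathbf e_i$, then $\nu=0$, and we replace $P$ by a nearby point other than $\mathbf e_i$. In both cases, after a further small move towards $\mathbf e_i$, we have $\mu(P,y)>0$ and $\ell_v(P)>\ell'_v(Q)$. These conditions are open in $y$, so compactness gives a uniform $\eta_0$. ∎

*Proof of Lemma 4.* It suffices to treat one singular $i$. Write $J=J_i$, $g=g_i$ and $j_0=j(i)$. Since $r<\rho_i$, there is $\lambda_0\in(0,1)$ with the following property. For large $n$, we can choose $c^{t,j}\in\mathcal K_{ij}$, for $1\le t\le m$ and $j\ne j_0$, so that $\sum_{t,j}c^{t,j}_l\le\lambda_0n$ for each $l$. To do so, use the vectors of each $\mathcal K_{ij}$ with the frequencies of an optimal solution in Definition 4.

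In $R/J^L$ the elements $p_i$ and $q_{j_0}$ are units, congruent to $1$ modulo $J$. Take variables $Y_l$ for $l\ne i$, to be evaluated at $p_l/p_i$. The monomials of degree $s$ generate $J^s/J^{s+1}$ over $\mathbb Z/g\mathbb Z$. Working degree by degree, we find polynomials with coefficients in $\{0,\dots,g-1\}$ as follows:

- $\chi_0$ has constant term $1$ and value $q_{j_0}^m/p_i^n$;
- $\chi_{t,j}$, for $j\neq j_0$, has constant term $0$, linear part $\sum_lc^{t,j}_lY_l$, and value $q_j/q_{j_0}$.

Put $\chi_{t,j_0}=1$. For $b=j_1\cdots j_m$, delete from $\chi_0\prod_t\chi_{t,j_t}$ the terms of degree at least $L$. Then substitute $Y_l=X_l/X_i$ and multiply by $X_i^n$. The result is $F^i_b$. It satisfies (ii) and the first part of (i).

At most $L+1$ of the factors differ from $1$. Evaluating at $Y_l=1/(2d)$ shows that the coefficients of $F_b^i$ sum to at most $(2d)^L(2g)^{L+1}$. Each of its monomials differs from the $X^P$ of (iii) in at most $L$ factors. This gives (iii).

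For the rest of (i), put $Y=\sum_lY_l$ and $C_0=rd'g$. Coefficientwise, the sum of all the products is at most
$$\chi_0\prod_t\Bigl(1+\sum_{j\ne j_0}\chi_{t,j}\Bigr)\le\Psi(Y):=\Bigl(1+\frac{gY}{1-Y}\Bigr)\exp\Bigl(\lambda_0nY+\frac{C_0nY^2}{1-Y}\Bigr).$$
The numbers $N_P$ are the coefficients of $(1+Y)^n$, and none of our products has a constant term. So it suffices to bound $\Psi_s/\binom ns$ for $1\le s<L$, where $\Psi_s$ is the coefficient of $Y^s$ in $\Psi$.

Use $\Psi_s\le\Psi(Y)Y^{-s}$ at $Y=s/(\lambda_0n)$, together with $\binom ns\ge((1-\zeta)n)^s/s!$ and Stirling's formula. This gives
$$\Psi_s\Big/\binom ns\le(1+g)\,e\sqrt s\,\bigl(\lambda_0e^{O(\zeta)}\bigr)^s.$$
For small $\zeta$, the right side is below $\lambda:=(1+\lambda_0)/2$ for all $s$ beyond a fixed $s_0$. For each $s\le s_0$, the ratio tends to $\lambda_0^s<\lambda$ as $n\to\infty$. ∎

*Proof of Lemma 5.* Write $\langle s,\sigma\rangle=\sum_ws(w)\,\sigma p_w$. Split $w=w'w''w'''$, where $w'$ has length $k_0$ and $w''$ has length $\lfloor k/3\rfloor$.

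The $p_{w'}$ span $K$ over $\mathbb Q$, and distinct embeddings are linearly independent. So there are complex functions $a_\sigma(w')$ such that $\langle a_\sigma,\sigma'\rangle$ is $1$ for $\sigma'=\sigma$ and $0$ otherwise. For $\sigma\notin T$, the function
$$\tilde a_\sigma(w)=a_\sigma(w')\,\frac{|\sigma p_{w''}|}{\sigma p_{w''}}\,Z_\sigma^{-\lfloor k/3\rfloor}$$
has the same pairings, and it is exponentially small in $k$.

The distributions $\tau\mathbf p$, $\tau\in T$, are distinct. Let $\hat\tau(w)\in T$ index the one nearest to the type of $w'''$. Let $A_{\tau\tau'}$ be the probability that $\hat\tau=\tau'$ under $(\tau\mathbf p)^{\otimes k}$. The matrix $A$ is stochastic and exponentially close to the identity. Put $z=A^{-1}(u^\tau)_{\tau\in T}$ and
$$s_u=\operatorname{Re}\Bigl[z_{\hat\tau}+\sum_{\sigma\notin T}(u^\sigma-z_{\hat\tau})\,\tilde a_\sigma\Bigr].$$
Pairings factor over the three parts of $w$, so the bracket has pairing $u^\sigma$ with every $\sigma\in\Sigma$. Since $u\in V$, the same holds for its complex conjugate, and hence for $s_u$. If $u=(1,\dots,1)$, then $z=(1,\dots,1)$ and $s_u\equiv1$. Finally, $|s_u-u^{\hat\tau}|\le2^{-ck}\max_\sigma|u^\sigma|$ for a suitable $c>0$. ∎

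*Proof of Lemma 6.* Choose $t$ such that $C|p_i|_v^t\le|g_0|_v$ for the finitely many pairs $(i,v)$ with $|p_i|_v<1$. For $P\in\mathcal A$, obtain $a_P$ from $p^P$ by lowering each exponent by $t$, but not below $0$. Let $\mathfrak a=\sum_Pa_PR$.

We first show that $x\in\mathfrak a$. It suffices to check this after localizing at each maximal ideal $\mathfrak m\supseteq\mathfrak a$ of $R$. By Fact 1, the maximal ideals of the Dedekind ring $\tilde R_{\mathfrak m}$ correspond to non-poles $v$ with $|\cdot|_v<1$ on $\mathfrak m$. At such a place, every $a_P$ still contains a factor $p_i$ with $|p_i|_v<1$. So $t$ copies of that factor were removed, and $|x|_v\le|g_0|_v\max_P|a_P|_v$. Hence $x\in g_0\mathfrak a\tilde R_{\mathfrak m}\subseteq\mathfrak aR_{\mathfrak m}$, as required.

Since $\tilde R/g_0\tilde R$ is finite, $R=\Lambda_{k_2}+g_0\tilde R$ for some $k_2$. Therefore
$$x=\sum_Pa_Pr_P+g_0x',\qquad r_P\in\Lambda_{k_2},\quad x'\in\mathfrak a\tilde R.$$
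At non-poles, $|x'|_v\le\max_P|a_P|_v$. At the finitely many poles, the last equation and the hypothesis give $|x'|_v\le C'\max_P|a_P|_v$, where $C'$ depends only on $\mathbf p$ and $C$. Choose $k_3$ with $\|\mathbf p\|_v^{k_3}\ge C'$ at all poles. Then $x'\in\sum_Pa_P\Lambda_{k_3}\mathcal O$, and so $x\in\sum_Pa_P\Lambda_{k_1}$ with $k_1=\max\{k_2,\ k_3+k_0,\ dt\}$.

Write each coefficient in this sum as the value of an integer form, of the degree that makes the total degree $n+k$. Every monomial obtained has a divisor $X^{P'}$ of degree $n$ that is a multiple of the monomial defining some $a_P$. Such a $P'$ is within $dt/n$ of $P$. ∎

*Proof of Lemma 7.* By Hilbert's basis theorem, the ideal generated by the integer forms that vanish at $\mathbf p$ has finitely many homogeneous generators $\phi_1,\dots,\phi_h$. Since $K\otimes\mathbb R\cong V$, a real form that vanishes at all the $\sigma\mathbf p$ is a real combination of monomial multiples of the $\phi_j$. Take $\Gamma$ larger than $k_0$ and than all the $\deg\phi_j$.

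A *move* is a product $\psi=U\phi_j$ of degree $n+k$, with $U$ a monomial. Moves are indexed by the pairs $(U,j)$. A move *belongs to $b$* if some $X^P$ with $P\in\mathcal F_b$ divides $U$. It is then supported on $\mathcal S_b$. Every move belongs to some $b$.

We claim that $G_b-D_b$ is a real combination of moves belonging to $b$. Let $P,P'\in\mathcal F_b$ be adjacent, say $X^PX_l=X^{P'}X_i$, and let $\chi$ be a real form of degree $k$. Since $k-1\ge k_0$, there is a real form $\chi'$ of degree $k-1$ such that $\chi-X_l\chi'$ vanishes at all the $\sigma\mathbf p$. Modulo the moves belonging to $b$,
$$X^P\chi\equiv X^PX_l\chi'=X^{P'}X_i\chi'.$$
By connectedness, $G_b-D_b$ is congruent to $X^P\chi$ for a single $P$ and some $\chi$. This $\chi$ vanishes at all the $\sigma\mathbf p$, which proves the claim.

Write $G_b=D_b+\sum_\psi t_{b\psi}\psi$, where $t_{b\psi}=0$ unless $\psi$ belongs to $b$, and put $t_\psi=\sum_bt_{b\psi}$. The form $\sum_\psi t_\psi\psi=\sum_b(G_b-D_b)$ has integer coefficients and vanishes at $\mathbf p$. So it equals $\sum_\psi t^0_\psi\psi$ for some integers $t^0_\psi$, and $t-t^0$ is a real syzygy of $\phi_1,\dots,\phi_h$.

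The syzygy module over $\mathbb Z[X_1,\dots,X_d]$ has finitely many homogeneous generators, and $t-t^0$ is a real combination of their monomial multiples. Round the coefficients of this combination to integers. Each coordinate $\psi$ occurs in boundedly many of the multiples. We therefore obtain integers $t'_\psi$ with
$$\sum_\psi t'_\psi\psi=\sum_\psi t_\psi\psi,\qquad|t'_\psi-t_\psi|\le C_2,$$
where $C_2$ depends only on $\mathbf p$.

For each $\psi$, list the $b$ to which it belongs. Round the partial sums of the $t_{b\psi}$, take differences, and adjust the last term. This gives integers $t'_{b\psi}$ with sum $t'_\psi$ and $|t'_{b\psi}-t_{b\psi}|\le C_2+2$. Put $G'_b=D_b+\sum_\psi t'_{b\psi}\psi$. These integer forms are supported on the $\mathcal S_b$, and they have the required sum and values.

Each monomial occurs in boundedly many moves. So the coefficients of $G'_b-G_b$ are bounded by a constant depending only on $\mathbf p$, and we take $\Gamma$ larger than it. The coefficients of monomials that lie in two or more of the $\mathcal S_b$ are then nonnegative. If a monomial lies in only one $\mathcal S_b$, its coefficient in $G'_b$ equals its coefficient in $\sum_bG_b$, which is nonnegative as well. ∎

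## IV. Extending the result to sources helped by a fair coin

Following [1], let $\mathrm{half}(\mathbf p)=\mathbf p\otimes(\frac12,\frac12)$. Thus $\mathrm{half}(\mathbf p^{\otimes t})$ describes $t$ letters of the source together with one fair bit. A vanishing proportion of fair bits removes the bounds $\rho_i$ and leaves $\rho^*$ unchanged.

**Corollary 2.** *If $\mathbf p$ has algebraic components and $\mathbf q$ is compatible with $\mathbf p$, then*
$$\lim_{t\to\infty}\tfrac1t\,\rho\bigl(\mathrm{half}(\mathbf p^{\otimes t}),\mathbf q\bigr)=\rho^*(\mathbf p,\mathbf q).$$

*Proof.* The new source has the same $K$ and $T$, and its ring contains $R$. Each of its values occurs at least twice, so it has no singular index. By Theorem 1, the expression under the limit equals
$$\inf_f\frac{E_f(\mathbf p)+\frac1tE_f(\frac12,\frac12)}{E_f(\mathbf q)},$$
which decreases to $\rho^*(\mathbf p,\mathbf q)$. ∎

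## Appendix: Numerical examples

For rational $\mathbf p$, the test functions of kinds (b) and (c) are the powers $x^\alpha$ with $\alpha\in\mathbb R$, and for them $E_f=|1-\alpha|H_\alpha$. The places are the usual absolute values attached to the primes.

**Example 1 (blocks help).** Let $\mathbf p=\frac1{16}(7,4,3,2)$ and $\mathbf q=(\frac12,\frac12)$. Here $R=\mathbb Z[\frac12]$, and no index is singular.

The powers give the infimum $h=H_\infty(\mathbf p)=\log\frac{16}7$. At an odd prime, $E_f(\mathbf p)\ge\log3+\beta h$ and $E_f(\mathbf q)=1+\beta$. At the prime $2$, $E_f(\mathbf p)\ge2+2\alpha+\beta h$ and $E_f(\mathbf q)=1+\alpha+\beta$. Hence $\rho=\log\frac{16}7\approx1.19$, although $\mathbf q$ is not an aggregation of $\mathbf p$.

In fact $\mathbf p^{\otimes2}\to\mathbf q^{\otimes2}$ already, contrary to the conjecture in [7]:
$$49+9+6=28+28+8=21+21+14+8=16+14+12+12+6+4=64.$$

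**Example 2 (conjugates matter).** Let $\varphi=(1+\sqrt5)/2$, $\mathbf p=(\varphi^{-1},\varphi^{-2})$ and $\mathbf q=(2\varphi^{-2},\varphi^{-3})$. Since $\mathbf q$ majorizes $\mathbf p$, the rate (2) is at least $1$. The conjugation $\sigma$ sends $\varphi^{-1}$ to $-\varphi$, and the test function $f(x)=|\sigma x|$ gives
$$\rho(\mathbf p,\mathbf q)\le\frac{\log(\varphi+\varphi^2)}{\log(2\varphi^2+\varphi^3)}<0.643.$$

**Example 3 (congruences matter).** Let $\mathbf p=(\frac18,\frac78)$ and $\mathbf q=(\frac{11}{32},\frac{21}{32})$. The only singular index is $1$, with $J_1=7\,\mathbb Z[\frac12]$. The congruence $\frac78c\equiv\frac{21}{32}\pmod{49}$ gives $c=6$, so $\rho_1=\frac16$.

Nonnegative powers give ratios at least $\log\frac87>\frac16$. Next, for $t\in[0,1]$ and $\beta\ge0$,
$$8^\beta+t\left(\tfrac87\right)^\beta\ge\left(\tfrac{32}{11}\right)^\beta+t\left(\tfrac{32}{21}\right)^\beta.$$
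This is clear at $t=0$, follows from the convexity of $x^{-\beta}$ at $t=1$, and is linear in $t$. Taking $t=|7|_v^\alpha$ shows that negative powers and odd primes give ratios at least $1$. At the prime $2$ the two sides are multiplied by $8^\alpha$ and $32^\alpha$, so the ratio is at least $\frac35$.

Thus $\rho=\frac16<\rho^*$, and the linear programs cannot be omitted from Theorem 1.
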